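# Healing the blindness of score matching using slowly mixing flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching is blind to the weights of well-separated mixture components. Diffusion score matching adds a free matrix field, which a normalizing flow can supply. The usual advice is to choose it so that the data become Gaussian, or so that the associated diffusion mixes quickly. We prove that a flow can remove the blindness, and that it must go against this advice.

For mixtures of unit-covariance Gaussians with weights at least $\omega$ and separation at least $C\sqrt{\log(1/\omega)}$, we construct a flow that brings score matching within a factor $\mathrm{poly}(1/\omega)$ of the Cramér–Rao bound. The factor depends neither on the dimension nor on the distances between the means, and no noise is added. We also prove local convergence of stop-gradient training with polynomially many samples. Conversely, for two equal components at distance $\Delta$, every diffusion matrix with normalized relaxation time $\tau$ and variance inflation $V$ satisfies
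$$\log\tau+\Delta\sqrt{2\log V}\ge \Delta^2/2-O(\Delta).$$
Explicit flows attain this whole curve to leading order.

## 1 Introduction

Score matching (SM) fits a density through the gradient of its logarithm (Hyvärinen, 2005). When the density has distant modes, this gradient carries almost no information about their masses at the points where data fall. This failure is called *blindness* (Wenliang & Kanagawa, 2020). Koehler et al. (2023) quantified it by proving that sparse cuts make SM inefficient. The established remedies alter the data. Zhang et al. (2022) mix in a bridging distribution, while Qin & Risteski (2024), Lütke Schwienhorst et al. (2026) and Dennehy et al. (2026) analyze the addition of Gaussian noise.

Diffusion score matching (DSM; Barp et al., 2019) instead reweights the loss by a matrix field. Gong & Li (2021) showed that SM after a normalizing flow is a DSM objective. They proposed the flow that makes the current model Gaussian. They left open its behaviour beyond the Student-t family, as well as the convergence of training when the flow depends on the parameter. Qin & Risteski (2024) bounded the variance of DSM by a squared Poincaré constant times a smoothness term, which suggests using a rapidly mixing diffusion. Zhang et al. (2022) observed that no flow can help when the support is disconnected. This leaves open the standard example of blindness, the Gaussian mixture.

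We settle this case for separated components with identity covariance. Our contributions are:

- **Flows can heal blindness.** For any number of components in any dimension, we construct a flow whose variance is within a polynomial factor of maximum likelihood, uniformly in the separation (Theorem 3.1).
- **Stop-gradient training works.** Already on the line, a diffusion that does not depend on the parameter fails at one of any two distinct weights (Proposition 3.1). With our parameter-dependent flow, stop-gradient training converges locally with polynomially many samples (Theorem 3.2).
- **Slow mixing is necessary.** We find the sharp exponential trade-off between mixing and variance over all diffusion matrices (Theorem 3.3 and Proposition 3.2). Every rapidly mixing diffusion is exponentially inefficient, and so is the Gaussian flow.

## 2 Background: efficiency of diffusion score matching

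### 2.1 Diffusion score matching and its variance

Let $\varphi$ be the standard Gaussian density. We study the model
$$p_\theta(x)=\sum_{i=1}^K w_i\varphi(x-\mu_i),\qquad x\in\mathbb R^D,\quad K\ge2,$$
where both the weights and the means in $\theta=(w,\mu)$ are unknown. Let $\Theta_\omega$ be the set of parameters with
$$w_i\ge\omega,\qquad |\mu_i-\mu_j|\ge C_0\sqrt{\log(1/\omega)}\quad(i\ne j).$$
Here $C_0$ is a sufficiently large absolute constant, and necessarily $K\le1/\omega$. The letter $C$ denotes absolute constants that may change between occurrences. Expectations, inner products and norms $\|\cdot\|_q$ refer to $p=p_\theta$ unless stated otherwise.

Put $r_i=w_i\varphi(x-\mu_i)/p$. The derivative of $\log p_\theta$ in a direction $\xi=(\dot w,\dot\mu)$ with $\sum_i\dot w_i=0$ is
$$u_\xi=\sum_i r_i\ell_i,\qquad \ell_i(x)=\alpha_i+\beta_i\cdot(x-\mu_i),\tag{1}$$
where $\alpha_i=\dot w_i/w_i$ and $\beta_i=\dot\mu_i$. Let $\mathcal U$ be the space of these functions, and let $\Pi$ be the orthogonal projection of $L^2(p)$ onto $\mathcal U$. Allowing arbitrary $\alpha_i$ only adds the constants. We write $u$ for the vector of the $u_\xi$ over an orthonormal basis of directions, and $\mathcal I=\mathbb E[uu^\top]$ for the Fisher information.

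**Lemma 2.1.** *Let $\theta\in\Theta_\omega$, $f=\sum_i r_i\ell_i$ and $N^2=\sum_iw_i(\alpha_i^2+|\beta_i|^2)$. Then $N^2/2\le\|f\|_2^2\le N^2$ and $\|f\|_4^4\le3N^4/\omega$. In particular, $\mathcal I\succeq(\omega/2)I$.*

The proof is in Appendix A.

For a diffusion matrix $m(x)$, put $A=mm^\top$. With $s=\nabla_x\log p_\theta$, the DSM loss of one observation is
$$\tfrac12s^\top As+\nabla\cdot(As).$$
A *flow* is a smooth diffeomorphism $T$ of $\mathbb R^D$. SM applied after $T$ corresponds to $m=(\nabla T)^{-1}$ (Gong & Li, 2021, Theorem 3.1). Define
$$Lf=p^{-1}\nabla\cdot(pA\nabla f),\qquad \mathcal E(f,g)=\mathbb E[\nabla f^\top A\nabla g].$$
With $A$ held fixed, the $\theta$-gradient of the loss is $Lu$.

We call $A$ *admissible* if it is $C^1$ and positive definite, $\mathbb E[(1+|x|^2)\|A\|]<\infty$, and $L\mathcal U\subset L^2(p)$. In that case $\langle-Lf,g\rangle=\mathcal E(f,g)$ whenever $f\in\mathcal U$ and $g$ is in $\mathcal U$ or is bounded and Lipschitz. Indeed, the field $gpA\nabla f$ and its divergence are both integrable.

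The sandwich covariance of DSM is
$$\Gamma=H^{-1}\,\mathbb E[(Lu)(Lu)^\top]\,H^{-1},\qquad H_{ab}=\mathcal E(u_a,u_b).$$
Under the usual regularity conditions this is the asymptotic covariance of the estimator (Barp et al., 2019, Theorem 6). Our efficiency statements concern $\Gamma$ itself. The *variance inflation* $V(A)$ is the least $V$ with $\Gamma\preceq V\mathcal I^{-1}$.

For $f=c^\top H^{-1}u$ we have $\|Lf\|_2^2=c^\top\Gamma c$ and $\|\Pi Lf\|_2^2=c^\top\mathcal I^{-1}c$. Hence
$$V(A)=\max_{0\ne f\in\mathcal U}\frac{\|Lf\|_2^2}{\|\Pi Lf\|_2^2}.\tag{2}$$
The case $V=1$ corresponds to the efficiency criterion of Nagai & Yano (2026).

### 2.2 Motivating example: two separated Gaussians

Consider the following point of the two-component model, with $\Delta\ge C_0$:
$$p=\tfrac12\mathcal N(-\tfrac\Delta2e_1,I)+\tfrac12\mathcal N(\tfrac\Delta2e_1,I).\tag{3}$$
The responsibility of the right component is $r=(1+e^{-\Delta x_1})^{-1}$.

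On the line, $Lf=(pAf')'/p$, and $p$ is exponentially small between the modes. So $Lf$ has moderate norm only if the *flux* $pAf'$ is almost constant there. To detect the weight, some flux must be nonzero. If the weight were the only unknown, we could take $A\propto1/(pr')$ in the gap. With unknown means, the same $A$ must serve the three functions $r$, $x$ and $xr$. This constraint separates DSM from Stein's method of moments (Ebner et al., 2025), where each test function is chosen freely.

Two scale-invariant quantities describe how well behaved a diffusion is:

- The *relaxation time* is $\tau(A)=C_P(A)\,\|\mathbb EA\|_{\rm op}$. Here $C_P(A)$ is the least constant with $\operatorname{Var}f\le C_P\,\mathcal E(f,f)$ for all smooth $f\in L^2(p)$.
- The *condition number* $\kappa(A)$ is that of $\mathcal I^{-1/2}H\mathcal I^{-1/2}$.

Taking $f=x_1$ gives $\tau\ge1+\Delta^2/4$. On the line the Stein kernel attains this value, in agreement with Cui et al. (2024). The plain Langevin diffusion has $\tau=e^{(1/8+o(1))\Delta^2}$. We will see that polynomial variance requires $\tau\ge e^{(1/2-o(1))\Delta^2}$, roughly the fourth power of the Langevin value.

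## 3 Flows that see the mixture weights

### 3.1 Healing the blindness using normalizing flow

**Theorem 3.1.** *For every $D$, $K$ and $\theta\in\Theta_\omega$, there is a flow $T_\theta$ whose diffusion $A_\theta$ is admissible and satisfies*
$$\|Lf\|_4\le\omega^{-C}\|\Pi Lf\|_2\qquad\text{for all }f\in\mathcal U.\tag{4}$$
*In particular, $V(A_\theta)\le\omega^{-2C}$.*

The proof is in Appendix B. It gives each parameter its own cylinder in $\mathbb R^D$. The cylinders for the means lie near the modes, and those for the weights follow the edges of a minimum spanning tree of the means. After rescaling, the score of each parameter varies much faster than all the others along the axis of its own cylinder. We can therefore prescribe the fluxes one at a time. The resulting rank-one diffusion is then approximated by flows.

For comparison, the guarantee of Qin & Risteski (2024) for annealed SM needs no separation, but it adds noise and grows polynomially with the dimension and the diameter. The factor in Theorem 3.1 depends on neither.

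### 3.2 Training with a parameter-dependent flow

The flow above depends on $\theta$. This cannot be avoided in general.

**Proposition 3.1.** *Let $D=1$ and $K=2$, and fix $w\neq w'$ in $(0,1)$. Consider the two mixtures with means $\pm\Delta/2$ whose right components have weights $w$ and $w'$. For large $\Delta$, every $A$ that is admissible at both satisfies*
$$\max\{V_w(A),V_{w'}(A)\}\ge c(w,w')\,e^{\Delta^2/8},\qquad c(w,w')>0.$$

The proof is in Appendix C.

Gong & Li (2021) suggested rebuilding the diffusion after each update and holding it fixed while differentiating. We analyze this scheme with the natural gradient of Barp et al. (2019):
$$\theta^+=\theta-H_\theta^{-1}\,\frac1n\sum_{a=1}^n(L_\theta u_\theta)(X_a).\tag{5}$$
Both $L_\theta$ and $H_\theta$ are computed from the current model $p_\theta$ and its flow $T_\theta$, so the true parameter is not used.

**Theorem 3.2.** *Let $X_1,\dots,X_n$ be independent with density $p_{\theta^*}$, and let $\theta\in\Theta_\omega$ satisfy $|\theta-\theta^*|\le1$. There is an absolute constant $C_1$ such that*
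$$|\mathbb E_{\theta^*}\theta^+-\theta^*|\le\omega^{-C_1}|\theta-\theta^*|^2,\qquad \operatorname{tr}\operatorname{Cov}_{\theta^*}(\theta^+)\le\omega^{-2C_1}D/n.$$
*Moreover, put $\rho=\omega^{C_1}/4$ and $\varepsilon=\omega^{-C_1}\sqrt{ND/(\eta n)}$. Suppose that $\varepsilon\le\rho/2$ and that the ball of radius $\rho$ around $\theta^*$ lies in $\Theta_\omega$. Start in this ball and take $N$ steps (5) with fresh batches. Then, with probability at least $1-\eta$,*
$$|\theta_N-\theta^*|\le4^{-N}\rho+2\varepsilon.$$

*Proof.* We use a version of the classical one-step argument (van der Vaart, 1998, Section 5.7). Put $\psi=-H^{-1}Lu$, so that $\mathbb E\psi=0$ and $\mathbb E[\psi u^\top]=I$. For a unit vector $c$, (4) and Lemma 2.1 give
$$\|c\cdot\psi\|_4\le\omega^{-C}(c^\top\mathcal I^{-1}c)^{1/2}\le\omega^{-C-1}.$$

Let $\xi=\theta^*-\theta$, with $\alpha_i,\beta_i$ as in (1). Put $g_i=\beta_i\cdot(x-\mu_i)$ and $E_i=e^{g_i-|\beta_i|^2/2}$. Then
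$$\frac{p_{\theta^*}}{p_\theta}=1+u_\xi+R,\qquad R=\sum_ir_i\big[(E_i-1-g_i)+\alpha_i(E_i-1)\big].$$
Under the $i$th component, $E_i-1-g_i$ has second moment $e^{|\beta_i|^2}-1-|\beta_i|^2\le|\beta_i|^4$, and $E_i-1$ has second moment at most $2|\beta_i|^2$. Jensen's inequality gives $\|R\|_2\le2|\xi|^2/\omega$.

The bias is $\mathbb E_{\theta^*}\psi-\xi=\mathbb E[\psi R]$, so the first bound follows from Cauchy–Schwarz. For the second, use
$$\mathbb E_{\theta^*}\psi_a^2\le\|p_{\theta^*}/p_\theta\|_2\,\|\psi_a\|_4^2\le\omega^{-C}$$
and sum over at most $2D/\omega$ coordinates.

While the iterate is in the ball, Chebyshev's inequality shows that a step deviates from its conditional mean by more than $\varepsilon$ with probability at most $\eta/N$. Outside these events, the errors satisfy $e_{k+1}\le e_k/4+\varepsilon\le\rho$. The last claim follows by induction. ∎

Local refinement at separation $\sqrt{\log K}$ by other means is due to Regev & Vijayaraghavan (2017). The point here is that an SM gradient achieves it, weights included.

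### 3.3 Slow mixing is necessary

**Theorem 3.3.** *At the mixture (3), in any dimension, every admissible $A$ satisfies*
$$\log\min\{\tau(A),\kappa(A)\}+\Delta\sqrt{2\log V(A)}\ \ge\ \Delta^2/2-C\Delta.$$

The matrix $A$ may depend on the true parameter and need not come from a flow.

*Proof.* Put $\sigma=\|\mathbb EA\|_{\rm op}/\mathcal E(r,r)$. Lemma 2.1 gives $\operatorname{Var}r\ge1/8$, so $\sigma\le8\tau$. For a unit vector $b$, the function $b\cdot x$ lies in $\mathcal U$. It has variance at most $\Delta^2$ and energy $b^\top(\mathbb EA)b$. Hence also $\sigma\le8\Delta^2\kappa$. Since $\tau,\kappa\ge1$, it suffices to prove
$$\log\max\{1,\sigma\}+\Delta\sqrt{2\log V}\ge\Delta^2/2-C\Delta.\tag{6}$$
Let $z=\sqrt{2\log V}+c$, where $c$ is a large absolute constant. We may assume $z\le\Delta/2-1$, since otherwise (6) is immediate.

Put $S=\|\Pi Lr\|_2$. Since $\|r-\frac12\|_2\le\frac12$, we have $S\ge2\mathcal E(r,r)>0$. Write the unit vector $g=-\Pi Lr/S$ as $r\ell_++(1-r)\ell_-$. By Lemma 2.1, its coefficients satisfy $|\alpha_\pm|,|\beta_\pm|\le2$.

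We approximate $g$ by a function that vanishes in the gap. Let $\bar\ell_\pm$ be $\ell_\pm$ truncated at $\pm(2+2z)$. Let $\chi$ increase linearly from $0$ to $1$ on $[\Delta/2-z-1,\Delta/2-z]$ and be constant on either side. Define
$$\tilde g=\chi(x_1)\bar\ell_++\chi(-x_1)\bar\ell_-.$$
Under the right component, for a standard normal variable $Z$,
$$|\ell_+-\tilde g|\le2(|Z|-z)_++(4+4z)\mathbf 1\{x_1<\Delta/2-z\}.$$
The left component is symmetric. Jensen's inequality and the Gaussian tail bound give $\|g-\tilde g\|_2\le Cze^{-z^2/4}$. By (2), $\|Lr\|_2\le\sqrt V S$. Therefore
$$S=\langle-Lr,g\rangle\le\mathcal E(r,\tilde g)+Cz\sqrt Ve^{-z^2/4}S.$$
We have $\sqrt Ve^{-z^2/4}\le e^{-cz/4}$ and $z\ge c$. So the last term is at most $S/2$ when $c$ is large.

On the support of $\tilde g$ we have $r'\le\Delta e^{-\Delta(\Delta/2-z-1)}$. Cauchy–Schwarz for the form $A$ gives $\mathbb E|e_1^\top A\nabla\tilde g|\le(6+2z)\|\mathbb EA\|_{\rm op}$. Thus
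$$\mathcal E(r,r)\le S/2\le\mathcal E(r,\tilde g)\le C\Delta^2e^{-\Delta(\Delta/2-z-1)}\|\mathbb EA\|_{\rm op},$$
which proves (6). ∎

This is consistent with the upper bound of Qin & Risteski (2024). It shows that on (3) their smoothness term is exponentially large whenever the diffusion mixes quickly.

**Corollary 3.1.** *Let $F$ be the distribution function of $x_1$ under (3), and let $\Phi$ be the standard normal one. The Gaussian flow $T(x)=(\Phi^{-1}(F(x_1)),x_2,\dots,x_D)$ has $V\ge e^{\Delta^2/8-C\Delta}$.*

*Proof.* Write $p$ for the density of $x_1$. Then $A=\operatorname{diag}(a,I)$ with $a=\varphi(T_1)^2/p^2$. For $|x_1|\ge\Delta/2$ we have $|T_1|\ge|x_1|-\Delta/2$, so $a\le4$. Also $a'=-2T_1\sqrt a-2ap'/p$ grows at most linearly. Hence $A$ is admissible.

For $|x_1|\le\Delta/2$ we have $pa\le Ce^{\Delta^2/8}$, so $\mathbb Ea\le C\Delta e^{\Delta^2/8}$. For $|x_1|\le1/\Delta$ we have $pa\ge e^{\Delta^2/8}/C$ and $r'\ge\Delta/6$, so $\mathcal E(r,r)\ge\Delta e^{\Delta^2/8}/C$. Thus $\sigma\le C$, and (6) applies. ∎

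### 3.4 Optimal flow design

Closed-form flows attain the trade-off. Again write $p$ for the density of $x_1$ under (3). For $0\le z\le\Delta/2$, define
$$J(x)=\int_x^\infty y\,p(y)\,dy,\qquad \delta=e^{-\Delta(\Delta/2-z)},\qquad a=\frac Jp\cdot\frac{\delta}{\delta+r(1-r)}.\tag{7}$$
The factor $J/p$ is the Stein kernel, which mixes fastest. The second factor slows it down between the modes.

**Proposition 3.2.** *The flow $T(x)=\big(\int_0^{x_1}a^{-1/2},x_2,\dots,x_D\big)$ has an admissible diffusion with*
$$V\le\Delta^Ce^{z^2/2},\qquad\max\{\tau,\kappa\}\le\Delta^Ce^{\Delta^2/2-\Delta z}.$$

The proof is in Appendix D. Fix $0<\gamma<1/2$ and take $z=(1/2-\gamma)\Delta+1$. Together with Theorem 3.3, this gives, as $\Delta\to\infty$,
$$\inf\big\{V(A):\tau(A)\le e^{\gamma\Delta^2}\big\}=\exp\Big(\tfrac12\big(\tfrac12-\gamma\big)^2\Delta^2+O(\Delta)\Big).$$
The same formula holds with $\kappa$ in place of $\tau$, and it holds if the infimum is restricted to flows. The choice $z=0$ gives polynomial variance. That flow moves the modes exponentially far apart, whereas the Gaussian flow brings them together.

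## 4 Conclusion

A deterministic change of variables can make score matching see the weights of a separated Gaussian mixture. The two-component case shows the price: the flow must follow the parameter, its diffusion must mix exponentially slowly, and its loss must be exponentially ill-conditioned. Stop-gradient training with the natural gradient is compatible with all three requirements.

Our guarantees are statistical, and we make no claim about running time or numerical precision. The exponent in Theorem 3.1 is large and not optimized, and the convergence in Theorem 3.2 is local. Unequal covariances and non-Gaussian components remain open.

## References

Barp, A., Briol, F.-X., Duncan, A. B., Girolami, M., and Mackey, L. Minimum Stein discrepancy estimators. *NeurIPS*, 2019.

Cui, T., Tong, X., and Zahm, O. Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554, 2024.

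Dennehy, A., Muthukumar, R., Willett, R., and Chandramoorthy, N. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485, 2026.

Ebner, B., Fischer, A., Gaunt, R. E., Picker, B., and Swan, Y. Stein's method of moments. *Scandinavian Journal of Statistics*, 2025.

Gong, W. and Li, Y. Interpreting diffusion score matching using normalizing flow. arXiv:2107.10072, 2021.

Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

Lütke Schwienhorst, B., Klein, N., and Lederer, J. Diffusion-based denoising beats vanilla score matching in parameter estimation: A theoretical explanation. arXiv:2605.22950, 2026.

Nagai, M. and Yano, K. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.

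Qin, Y. and Risteski, A. Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.

Regev, O. and Vijayaraghavan, A. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

Saumard, A. Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli*, 25, 2019.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

Wenliang, L. K. and Kanagawa, H. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

Zhang, M., Key, O., Hayes, P., Barber, D., Paige, B., and Briol, F.-X. Towards healing the blindness of score matching. arXiv:2209.07396, 2022.

## A Proof of Lemma 2.1

Let $\mathbb E_i$ denote expectation under the $i$th component, so that $\mathbb E[r_ig]=w_i\mathbb E_ig$. Put $n_i^2=\mathbb E_i\ell_i^2=\alpha_i^2+|\beta_i|^2$. Then $\mathbb E_i\ell_i^4\le3n_i^4$, and Jensen's inequality gives both upper bounds.

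For the lower bound,
$$N^2-\|f\|_2^2=\tfrac12\sum_{i,j}\mathbb E[r_ir_j(\ell_i-\ell_j)^2]\le2\sum_iw_i\mathbb E_i[(1-r_i)\ell_i^2]\le2\sum_iw_in_i^2\sqrt{3\,\mathbb E_i(1-r_i)}.$$
Since $r_j\le(r_j/r_i)^{1/2}$, we have $\mathbb E_ir_j\le\omega^{-1/2}e^{-|\mu_i-\mu_j|^2/8}$. Thus $\mathbb E_i(1-r_i)\le1/48$ when $C_0$ is large, and the right side is at most $N^2/2$. ∎

## B Proof of Theorem 3.1

### B.1 Rank-one diffusions are limits of flows

A *cylinder* with unit axis $v$ is a set $\{x_0+zv+y:|z|\le l,\ y\in Y\}$, where $Y\subset v^\perp$ is compact.

**Lemma B.1.** *Let $\Omega_b$ be finitely many disjoint cylinders with axes $v_b$, and let $a_b\ge0$ be smooth and supported in $\Omega_b$. There are flows, each linear outside a compact set, whose diffusions converge to $\sum_ba_bv_bv_b^\top$ uniformly together with their first derivatives.*

*Proof.* Enlarge the cylinders slightly, keeping them disjoint. We work in one of them and drop the index $b$. Constants in this proof may depend on the given data. Fix $0<\epsilon<1$ and $M>1/\epsilon$.

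Let $\beta(z)$ be a smooth probability density supported in $(l,l+\eta)$, with $\eta$ small. Put
$$k=1-\frac{\epsilon}{\sqrt{a+\epsilon^2}},\qquad\bar k(y)=\int k\,dz,\qquad P(z,y)=z+\int_{-\infty}^z(\bar k\beta-k)\,dz'.$$
Then $P_z>0$, and $P=z$ outside the set $\Omega'=\{|z|\le l+\eta,\ y\in Y\}$. Since $a$ and $\beta$ have disjoint supports,
$$\epsilon^2/P_z^2=a+\epsilon^2/(1+\bar k\beta)^2.$$
A nonnegative function with bounded Hessian satisfies $|\nabla a|\le C\sqrt a$. Hence $|\nabla\bar k|\le C/\epsilon$, and so $\epsilon^2/P_z^2=a+O(\epsilon)$ in $C^1$.

Choose a smooth cutoff $0\le\chi\le1$ with $z\chi_z\le0$, equal to $1$ near $\Omega'$ and supported inside the enlarged cylinder. Put
$$g=\epsilon\chi^8+(1-\chi^8)/M,\qquad F=P/g.$$
Define $T(x_0+zv+y)=M(x_0+y)+F(z,y)v$ on each enlarged cylinder, and $T(x)=Mx$ elsewhere.

Near $\Omega'$ we have $F_z=P_z/\epsilon>0$. Off $\Omega'$ we have $F_z=\tilde g/g^2>0$, where $\tilde g=g-zg_z\ge g$. So $T/M$ maps each axial segment increasingly onto itself, and $T$ is a flow. In the coordinates $(z,y)$,
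$$(\nabla T)^{-1}=\begin{pmatrix}1/F_z&-\nabla_yF^\top/(MF_z)\\0&I/M\end{pmatrix}.$$

Near $\Omega'$ the function $F$ does not depend on $M$. There $A\to\epsilon^2P_z^{-2}vv^\top$ in $C^1$ as $M\to\infty$.

Off $\Omega'$ the first row is $\big(g^2/\tilde g,\ z\nabla_yg^\top/(M\tilde g)\big)$. Its first entry is $O(\epsilon)$ in $C^1$, because $|\nabla(g^2/\tilde g)|\le2|\nabla g|+|\nabla\tilde g|$. From $g\ge\max\{\epsilon\chi^8,1/M\}$ we obtain
$$|\nabla^jg|\le C\epsilon\chi^{8-j}\le CM^{j/8}g\qquad(j=1,2).$$
So the second entry is $O(M^{-5/8})$ in $C^1$. Let $M\to\infty$ and then $\epsilon\to0$. ∎

### B.2 One cylinder for each parameter

Assume first that $D\le K-1$. Let $\Delta_0$ be the smallest distance between two means, and put $t=10\sqrt{\log(1/\omega)}\ge8$. We will choose a large absolute constant $B$, and then choose $C_0$ large in terms of $B$. Since $\Delta_0\ge C_0t/10$, we may assume that
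$$\omega^{-C}R^3\le e^{tR/2}\qquad\text{for all }R\ge\Delta_0\tag{8}$$
for each of the finitely many constants $C$ below. We use (8) to absorb constants and powers of $K$ and $1/\omega$.

Let $\mathcal D$ consist of the coordinate vectors and the unit vectors $(\mu_j-\mu_i)/|\mu_j-\mu_i|$ for $i<j$. It has at most $K^2$ elements. For a unit vector $v$, put
$$Y_v=\{y\in v^\perp:|y\cdot n|\le t\text{ for all }n\in\mathcal D\}.$$
The standard Gaussian measure of $\frac12Y_v$ in $v^\perp$ is at least $1-2K^2e^{-t^2/8}\ge1/2$. So there is a smooth probability density $\nu_v$, supported in $Y_v$, that is at most twice the Gaussian density. If $D=1$, take $\nu_v=1$.

Fix a minimum spanning tree of the means. Deleting an edge $b$ of length $\Delta_b$ splits the indices into two *sides*. Minimality gives the *cut property*: means on opposite sides are at distance at least $\Delta_b$.

We define two kinds of blocks $b$. Each has a cylinder $\Omega_b=\{\mu_i+zv+y:z\in I_b,\ y\in Y_v\}$ with axis $v=v_b$. Each also has a smooth profile $0\le g_b\le1$, supported in $I_b$, with $|g_b'|\le2$.

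- **Mean block $b=(i,k)$.** Take $v=e_k$, $I_b=[2t,3t]$ and $\int g_b=1$. Put $f_b=h_b=r_i\,(x-\mu_i)\cdot e_k$.
- **Edge block $b=\{i,j\}$.** Take $v=(\mu_j-\mu_i)/\Delta_b$ and $I_b=[Bt,\Delta_b-Bt]$, with $g_b=1$ on $[Bt+1,\Delta_b-Bt-1]$. Let $S_b$ be the side containing $j$. Put
$$h_b=\sum_{l\in S_b}r_l,\qquad f_b=h_b/\delta_b,\qquad\delta_b=e^{-\Delta_b^2/2+7t\Delta_b}.$$

There are at most $K^2$ blocks, and the $f_b$ form a basis of $\mathcal U$ modulo constants. The desired flux of block $b$ is $G_b=g_b(z)\nu_v(y)$.

**Lemma B.2.** *The cylinders $\Omega_b$ are disjoint. On $\Omega_b$ we have $\partial_vf_b>0$ and, for every block $c\ne b$,*
$$\Big|\frac1p\,\partial_v\Big(G_b\frac{\partial_vf_c}{\partial_vf_b}\Big)\Big|\le e^{-t\Delta_0}.\tag{9}$$

*Proof.* Fix $x=\mu_i+zv+y\in\Omega_b$, and write $[f]=|\nabla f(x)|+\|\nabla^2f(x)\|_{\rm op}$. Put
$$R_l=|\mu_l-\mu_i|,\qquad\rho_l=e^{-R_l^2/2+(x-\mu_i)\cdot(\mu_l-\mu_i)},\qquad Q=\sum_{l\ne i}R_l^3\rho_l.$$
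Then $r_l=w_l\rho_l/Z$, where $Z=\sum_lw_l\rho_l$ lies in $[\omega,1+Q]$. The quotient rule gives
$$r_l+[r_l]\le\omega^{-C}(1+Q)^2R_l^2\rho_l\qquad(l\ne i).\tag{10}$$
We control $r_i$ through $r_i=1-\sum_{l\ne i}r_l$. For an affine $\ell$ with unit gradient, $[r_l\ell]\le(|\ell|+2)(r_l+[r_l])$. Finally, $p\ge\omega\varphi(x-\mu_i)$ gives
$$(G_b+|\partial_vG_b|)/p\le C\omega^{-1}e^{z^2/2}.\tag{11}$$

**Mean blocks.** Here $|(x-\mu_i)\cdot n|\le4t$ for all $n\in\mathcal D$. Hence $\rho_l\le e^{-R_l^2/2+4tR_l}$ and $Q\le1$. If $R_l\ge R\ge\Delta_0$ for all $l$ in a set $S$, then (8) and (10) give
$$\sum_{l\in S}2R_l(r_l+[r_l])\le e^{-R^2/2+5tR}.$$

For an edge $c$, apply this to the side not containing $i$, with $R=\Delta_c$. This gives $[f_c]\le e^{-2t\Delta_0}$.

For a mean block $c=(l,k')$, apply it with $R=\Delta_0$. If $l\ne i$, this gives the same bound on $[f_c]$. If $l=i$, it gives that bound on $[f_c-(x-\mu_i)\cdot e_{k'}]$.

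Thus $\partial_vf_b\ge1/2$ and $|\partial_v^2f_b|\le1$, while $|\partial_vf_c|+|\partial_v^2f_c|\le e^{-2t\Delta_0}$ for $c\ne b$. Since $e^{z^2/2}\le\omega^{-450}$, (9) follows from (8) and (11).

**Edge blocks: upper bounds.** Write $\Delta=\Delta_b$. Exchanging $i$ and $j$ replaces $v$ by $-v$ and $h_b$ by $1-h_b$. We may therefore assume $s=z/\Delta\le1/2$. Until $B$ is fixed, the constants $C$ do not depend on $B$.

With $R_l'=|\mu_l-\mu_j|$, the law of cosines gives
$$\log\rho_l\le-\frac{(1-s)R_l^2+sR_l'^2}{2}+\frac{z\Delta}2+t\min\{R_l,R_l'\}.\tag{12}$$
Here we used $y\cdot(\mu_l-\mu_i)=y\cdot(\mu_l-\mu_j)$. Also $\rho_j=e^{-\Delta^2/2+z\Delta}\le1$. We draw three consequences from (8), (12) and the cut property.

(a) If $l\notin S_b$ and $l\ne i$, then $R_l'\ge\Delta$, so $\log\rho_l\le-R_l^2/4+tR_l$. The sum of $R_l^3\rho_l$ over these $l$ is at most $\omega$.

(b) If $l\in S_b$, then $R_l\ge\Delta$, so
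$$\log(KR_l^3\rho_l)\le-(1-s)R_l^2/2+2tR_l+z\Delta/2\le\log\rho_j+2t\Delta.$$
The sum of $R_l^3\rho_l$ over $S_b$ is at most $e^{2t\Delta}\rho_j$. With (a), this gives $1+Q\le e^{3t\Delta}$.

(c) Let $c\ne b$ be an edge, and let $l$ lie on the side of $c$ that contains neither $i$ nor $j$. Then $R_l,R_l'\ge\Delta_c$. The function $\Psi(R)=R^2/2-2tR$ increases for $R\ge\Delta_0$, so
$$\log(KR_l^3\rho_l)\le-(1-s)\Psi(R_l)-s\Psi(R_l')+z\Delta/2\le\log\delta_c+z\Delta/2.$$
The sum of $R_l^3\rho_l$ over this side is at most $\delta_ce^{z\Delta/2}$.

Insert (b) and (c) into (10). For mean blocks $c$, use $|(x-\mu_l)\cdot e_k|\le R_l+\Delta$ and the bound on $Q$. We obtain
$$[f_b]\le e^{Ct\Delta+z\Delta},\qquad[f_c]\le e^{Ct\Delta+z\Delta/2}\quad(c\ne b).\tag{13}$$

**Edge blocks: lower bound.** Put $N=\sum_{l\in S_b}w_l\rho_l$ and $M=Z-N\ge\omega$. By (a), $|\partial_vM|\le M$. With $\pi_l=(\mu_l-\mu_i)\cdot v$,
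$$\partial_vh_b=\frac{M\partial_vN-N\partial_vM}{Z^2}\ge\frac M{Z^2}\sum_{l\in S_b}w_l\rho_l(\pi_l-1).$$
The term $l=j$ is at least $\omega\rho_j(\Delta-1)$. If $l\in S_b$ and $\pi_l<1$, then $\rho_l\le e^{-R_l^2/2+z+tR_l}$, $z\le R_l/2$ and $|\pi_l-1|\le2R_l$. By (8), the negative terms therefore total at most $\omega e^{-\Psi(\Delta)}\le\omega\rho_j$ in absolute value. Hence $\partial_vh_b\ge\omega^2\rho_j/(1+Q)^2$, and
$$\partial_vf_b\ge e^{z\Delta-Ct\Delta}.\tag{14}$$

By (13) and (14), the ratio $\partial_vf_c/\partial_vf_b$ and its $v$-derivative are at most $e^{Ct\Delta-z\Delta/2}$ in absolute value. Since $z^2/2\le z\Delta/4$, (11) bounds the left side of (9) by $e^{Ct\Delta-z\Delta/4}$. As $z\ge Bt$, fixing $B$ large proves (9).

**Disjointness.** For such $B$, (13) and (14) give $|\nabla f_b|>\max\{1,|\nabla f_c|\}$ on an edge cylinder $\Omega_b$, for all $c\ne b$. On a mean cylinder, every edge function has gradient smaller than $1$. So an edge cylinder meets no other cylinder.

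On $\Omega_{(i,k)}$ we have $r_i>1/2$, and the $k$th coordinate of $x-\mu_i$ is the only one exceeding $t$. So the mean cylinders are also disjoint from each other. ∎

### B.3 The variance bound

Define the smooth field
$$A_0=\sum_b\frac{G_b}{p\,\partial_{v_b}f_b}\,v_bv_b^\top,$$
and let $L_0$ be its operator. By Lemma B.2,
$$\|L_0f_b-p^{-1}\partial_{v_b}G_b\|_\infty\le e^{-t\Delta_0}.\tag{15}$$
Each point in the support of $\partial_{v_b}G_b$ has axial distance at most $Bt+1$ from a mean $\mu_i$ of that block. So (11) gives $\|L_0f_b\|_\infty\le\omega^{-C}$.

At such a point, $\rho_l\le e^{-R_l^2/2+(B+2)tR_l}$. Hence each $h_c$ is within $e^{-t\Delta_0}$ of the function obtained by setting $r_i=1$ and all other $r_l=0$.

Consider the matrix $W_{bc}=\langle-L_0f_b,h_c\rangle$. We have $\|h_c\|_2\le1$. By (15), up to an error $O(te^{-t\Delta_0})$, we may compute $W_{bc}$ by integrating the simplified $h_c$ against $-\partial_{v_b}G_b$.

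- If $b$ is a mean block, integration by parts gives $\mathbf 1\{b=c\}$.
- If $b=\{i,j\}$, then $-\partial_{v_b}G_b$ has mass $-1$ near $\mu_i$ and mass $+1$ near $\mu_j$. For an edge $c$ this gives $\mathbf 1\{b=c\}$, since $b$ is the only edge separating $i$ from $j$. For a mean block $c$ it gives $O(Bt)$.

Thus $W=I+W_1+W_2$, where $W_1^2=0$, $\|W_1\|\le\omega^{-C}$ and $\|W_2\|\le\omega^{-C}e^{-t\Delta_0}$. The inverse of $I+W_1$ is $I-W_1$. By (8), $W$ is invertible and $\|W^{-1}\|\le\omega^{-C}$.

Let $f=\sum_b\lambda_bf_b$. Since $\mathbb EL_0f=0$, each coordinate of $W^\top\lambda$ is at most $\|\Pi L_0f\|_2$ in absolute value. Therefore
$$|\lambda|\le\omega^{-C}\|\Pi L_0f\|_2,\qquad\|L_0f\|_\infty\le\omega^{-C}|\lambda|.$$

Now take the flows of Lemma B.1. Their diffusions are admissible, being smooth, positive definite and constant outside a compact set. Their operators satisfy $Lf_b\to L_0f_b$ in $L^4(p)$, because the derivatives of $f_b$ and $\log p$ grow at most polynomially. Since $\mathcal U$ is finite-dimensional, one of these flows satisfies (4).

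### B.4 Arbitrary dimension

Suppose $D>K-1$. After a rigid motion, the means lie in $\mathbb R^{K-1}\times\{0\}$. Write points as $(x,x')$. Let $T_\parallel$ be the flow just constructed for the marginal of $x$, with operator $L_\parallel$. Put $T(x,x')=(T_\parallel(x),\Lambda^{-1/2}x')$.

Each $f\in\mathcal U$ splits as $f_\parallel(x)+f_\perp$, where $f_\perp=\sum_ir_i(x)\,\beta_i'\cdot x'$. We have $Lf_\parallel=L_\parallel f_\parallel$ and $Lf_\perp=L_\parallel f_\perp-\Lambda f_\perp$. For large $\Lambda$, finite dimensionality and Lemma 2.1 give
$$\|Lf_\perp\|_4\le2\Lambda\|f_\perp\|_4\le\omega^{-C}\Lambda\|f_\perp\|_2.$$
On the other hand, $\mathcal E(f_\perp,f_\perp)\ge\Lambda\|f_\perp\|_2^2$ gives $\|\Pi Lf_\perp\|_2\ge\Lambda\|f_\perp\|_2$. The functions $\Pi Lf_\parallel$ and $\Pi Lf_\perp$ are orthogonal by parity in $x'$. This proves (4). ∎

## C Proof of Proposition 3.1

Constants here may depend on $w$ and $w'$. Put $\varepsilon=\max\{V_w,V_{w'}\}^{1/2}e^{-\Delta^2/16}$. We must bound $\varepsilon$ from below, so assume that it is small.

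At weight $w$, let $r$ be the responsibility of the right component. Choose $f_w\in\mathcal U$ with $-\Pi Lf_w=(r-w)/\operatorname{Var}r$, which is possible because $H$ is invertible. Then $\langle-Lf_w,r\rangle=1$ and $\|Lf_w\|_2\le C\sqrt{V_w}$.

For $|s|\le1/\Delta$, the Gaussian tail bound gives $\|r-\mathbf 1_{x>s}\|_2\le Ce^{-\Delta^2/16}$. The flux $Ap_wf_w'$ vanishes at infinity, since it and its derivative are integrable. Hence
$$(Ap_wf_w')(s)=\langle-Lf_w,\mathbf 1_{x>s}\rangle=1+O(\varepsilon).$$
The same holds for $w'$. Dividing the two relations eliminates $A$.

Substitute $y=\Delta s$, and put $n_w(y)=1-w+we^y$ and $\varrho_w=we^y/n_w$. Since $p_w(s)=\varphi(s+\Delta/2)\,n_w(y)$, we obtain nonzero functions $F_w\in E_w$ and $F_{w'}\in E_{w'}$ with $F_w/F_{w'}=1+O(\varepsilon)$ on $[-1,1]$. Here
$$E_w=n_w\cdot\operatorname{span}\{1,\ \varrho_w',\ (y\varrho_w)'\}.$$
These spaces are finite-dimensional and do not depend on $\Delta$. By compactness of their unit spheres in $C[-1,1]$, it suffices to show that $E_w\cap E_{w'}=\{0\}$.

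An element of $E_w$ has the form
$$c_0n_w+c_2we^y+(c_1+c_2y)\frac{w(1-w)e^y}{n_w}.$$
It is meromorphic, with poles only at zeros of $n_w$. The functions $n_w$ and $n_{w'}$ have no common zero, so a common element is entire. Since $n_w$ has infinitely many zeros, this forces $c_1=c_2=0$. A common element is thus a multiple of both $n_w$ and $n_{w'}$, and so it is zero. ∎

## D Proof of Proposition 3.2

We begin with $D=1$. Put $q=r(1-r)=r'/\Delta$, $h=\delta/(\delta+q)$ and $\zeta=\Delta/2-|x|$. Direct integration gives
$$J=p+\tfrac\Delta4\big(\Phi(x+\Delta/2)-\Phi(x-\Delta/2)\big),\qquad\int J=1+\Delta^2/4.$$
Hence $J\le\Delta p$ when $\zeta\le0$, and $J^2/p\le C\Delta^2e^{\zeta^2/2}$ when $\zeta\ge0$. The function $a=Jh/p$ is bounded, and $a\ge h\ge\delta/2$. So $T$ is a flow, and
$$Lf=-x\,hf'+\frac Jp\,(hf')'.$$

**Upper bound on $Lf$.** Modulo constants, $\mathcal U$ has the basis
$$f_0=x+\frac{r}{\Delta\delta},\qquad f_1=x,\qquad f_2=x(2r-1).$$
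By construction $hf_0'=1$. We also have
$$|f_2'|\le2,\qquad|f_2''|\le C\Delta^2(1+|x|)q,\qquad|h'|\le\Delta h(1-h),\qquad hq\le2h(1-h).$$
Moreover, $h(1-h)\le\min\{q/\delta,\delta/q\}\le4e^{-\Delta|\zeta-z|}$. So for each $k$,
$$|hf_k'|\le2,\qquad|(hf_k')'|\le C\Delta^2(1+|x|)e^{-\Delta|\zeta-z|}.$$
For $0\le\zeta\le\Delta/2$ we have $\zeta^2/2\le z^2/2+\Delta|\zeta-z|/2$. Integration gives
$$\|Lf_k\|_2^2\le\Delta^Ce^{z^2/2}.\tag{16}$$
In particular, the diffusion is admissible.

**Lower bound on $\Pi Lf$.** Consider the matrix $W_{kl}=\mathcal E(f_k,g_l)$, where $(g_0,g_1,g_2)=(x,r,f_2)$. Its entries and the norms $\|g_l\|_2$ are at most $\Delta^C$. By parity, $W$ splits into a $2\times2$ block and the entry $\mathcal E(f_2,f_2)$. This entry is at least $1/C$, because $h\ge1/2$, $|f_2'|\ge1/2$ and $J\ge p$ on $|x|\ge\Delta/2$.

The determinant of the $2\times2$ block is
$$\int J\int Jhr'-\int Jr'\int Jh=-\frac12\iint J(x)J(y)\,\big(h(x)-h(y)\big)\big(r'(y)-r'(x)\big)\,dx\,dy.$$
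The integrand is nonnegative, since $h$ is a decreasing function of $r'$. On the region $|x|\ge\Delta/2+1$, $|y|\le1/\Delta$, we have
$$h(x)\ge0.9,\qquad h(y)\le0.85,\qquad r'(y)-r'(x)\ge\Delta/10,\qquad J(y)\ge\Delta/5.$$
Since $J(x)\ge p(x)$, the determinant has absolute value at least $1/C$. Therefore $\|W^{-1}\|\le\Delta^C$, and $f=\sum_k\lambda_kf_k$ satisfies $|\lambda|\le\Delta^C\|\Pi Lf\|_2$. With (16) and (2), this proves the bound on $V$.

**Mixing and conditioning.** We use the weighted Poincaré inequality for Stein kernels (Saumard, 2019). It states that a centred, positive density $p$ on $\mathbb R$ satisfies $\operatorname{Var}f\le\int Jf'^2$, with $J$ as in (7). Since $h\ge\delta/2$, we get $C_P\le2/\delta$. Also $\mathbb Ea\le\int J\le\Delta^2$. This bounds $\tau$.

By Lemma 2.1, every $f\in\mathcal U$ satisfies $|f'|\le C\Delta^2\|f\|_2$. Hence
$$\tfrac\delta2\|f\|_2^2\le\mathcal E(f,f)\le\Delta^C\|f\|_2^2,\tag{17}$$
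which bounds $\kappa$.

**Higher dimensions.** The additional elements of $\mathcal U$ are sums of functions $f=x_kg(x_1)$, with $k\ge2$ and $g\in\operatorname{span}\{1,r\}$. For these, $Lf=x_k(Lg-g)$. By parity, different $k$ decouple from each other and from the functions of $x_1$.

Since $Lr=\Delta\delta(Lf_0-Lf_1)$, (16) gives $\|Lf\|_2^2\le\Delta^Ce^{z^2/2}\|f\|_2^2$. Also
$$\|f\|_2^2\le\mathcal E(f,f)=\mathcal E(g,g)+\|g\|_2^2\le\Delta^C\|f\|_2^2,$$
so $\|\Pi Lf\|_2\ge\|f\|_2$. The bound on $V$ and the estimate (17) therefore persist. Finally, the Poincaré inequality tensorizes with the standard Gaussian in the other coordinates, so the bound on $\tau$ persists as well. ∎
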